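# Universality of Recursive McCormick Linearization for Multilinear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Recursive McCormick Linearization (RML) of a multilinear program (MLP) replaces products by artificial variables, one at a time, and relaxes each product by its envelopes. The bound of the resulting linear program (LP) depends on how the objective is written. We determine, up to a polynomial, how long a linearization must be to reach a given bound when its factors may be affine functions of earlier variables, as in McCormick's original scheme. The answer is the length of the shortest proof of that bound in a very strong proof system. In particular, every branch-and-cut run, sum-of-squares certificate, or Extended Resolution refutation can be converted in polynomial time into an algebraically identical expression for the objective whose McCormick LP attains the same bound, up to an exponentially small error. No branching, cuts, or integrality constraints are needed. We also show that this power requires factors that share variables. There are MLPs with $n$ variables and polynomially many monomials for which a short linearization has bound $-\varepsilon$, while every linearization with disjoint factors and at most $2^{\delta n}$ products improves the trivial bound $-1$ by less than $\varepsilon$.

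## 1 Introduction

This article asks how strong a McCormick relaxation can be made by a good choice of linearization. We consider the *multilinear program* (MLP)

$$\min_{x\in[0,1]^n} f(x)=\sum_{i=1}^m \alpha_i\prod_{j\in J_i}x_j, \tag{1}$$

where $\alpha_i\in\mathbb Q$ and $J_i\subseteq[n]$. The minimum is attained on $\{0,1\}^n$, so (1) also covers binary variables.

Global solvers relax (1) by naming each product with a new variable and bounding that variable by the envelopes of McCormick (1976). Raghunathan, Cardonha, Bergman, and Nohra (2022) call the result a *Recursive McCormick Linearization* (RML). They pose the problem of finding, for a given objective, the RML of a given size with the best LP bound. Their products multiply two monomials with no common variable. Such linearizations have a ceiling that no increase in size can lift (Khajavirad 2023).

**Example 1.** The function $f=x_1x_2+x_1x_3+x_2x_3-x_1-x_2-x_3$ has minimum $-1$. Its only RML has bound $-3/2$, attained when each $x_j$ is $1/2$ and each artificial variable is $0$.

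McCormick's scheme also accepts products of affine expressions. This lets us change the way $f$ is written.

**Example 2.** The same polynomial equals $-1+x_1x_2x_3+(1-x_1)(1-x_2)(1-x_3)$. Linearizing the four products in this expression gives the bound $-1$.

Example 2 absorbs one cutting plane into the expression for $f$. We show that an entire solution process can be absorbed in the same way, at polynomial cost. Our contributions are the following.

- **Best-Bound Linearization.** Up to an error that can be made exponentially small, $f$ has a short linearization with bound $c$ if and only if the inequality $f\ge c$ has a short proof over $\{0,1\}^n$ (Theorem 1). Proofs may use integrality, squares, case distinctions, and auxiliary definitions. The linearization uses only products and interval arithmetic.
- **Consequences for Exact Methods.** The root LP of a rewritten objective matches branch-and-cut with arbitrary split disjunctions, spatial branch-and-bound, sums of squares, and Extended Resolution (Corollary 1). It follows that no efficient bounding method keeps up with the best short linearization, unless RSA is insecure (Corollary 2).
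- **Disjoint Linearization.** If the two factors of each product must have no common variable, then $2^{\Omega(n)}$ products may be needed to improve noticeably on a trivial bound. This holds on instances where a short unrestricted linearization is almost tight (Theorem 2).

We review related work in §2 and define linearizations and proofs in §3. The main theorem is proved in §4 and applied in §5. Disjoint linearizations are treated in §6, and §7 lists open questions.

## 2 Literature Review

McCormick relaxations of a polynomial in expanded form can be far from the convex hull (Luedtke et al. 2012, Boland et al. 2017). Khajavirad (2023) showed that the extended flower relaxation dominates every RML, and Schutte and Walter (2023) showed that it equals their intersection. Tawarmalani et al. (2002) studied how distributing a product over a sum changes the relaxation. We know of no earlier characterization of what rewritings of polynomial length can achieve.

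Without a limit on length the answer is classical. A positive polynomial on a box is a nonnegative combination of products of bound constraints (Handelman 1988). For multilinear polynomials, integrality can be removed from such certificates by reducing each product separately (see Sherali and Adams 1990, Laurent and Sun 2014). That reduction requires an expanded certificate, which may be exponentially longer than a recursive one.

Our proofs are modeled on the cone proof system of Alekseev et al. (2020), who also develop binary arithmetic inside algebraic proofs. Subtraction-free computation was studied by Fomin et al. (2016), who allow division, and by Hrubeš (2020). Part (2026) proves lower bounds for restricted forms of the algebraic monotone calculus, whose certificates have the same subtraction-free shape as those in our Lemma 1. Our construction borrows two familiar devices: majority amplification (von Neumann 1956) and the Gray code of the tent map (see Beach et al. 2022).

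The LP lower bounds of Chan et al. (2016) and Kothari et al. (2017) concern feasible regions chosen before the objective. They do not apply to a linearization built for one objective. Theorem 2 combines the rectangle analysis of Göös et al. (2016, 2017) and Kothari et al. (2017) with the decomposition of monotone circuits in Raz and Yehudayoff (2011). It reuses variables across gadgets in the spirit of Razborov (2016). Related bounds for monotone circuits, based on rectangles with varying partitions, appear in Chattopadhyay et al. (2021) and Cavalar et al. (2025). The feature we need is that the bound survives a shift of a sparse objective by almost its whole trivial gap.

## 3 Linearization of Factored Multilinear Programs

### 3.1 Factored Recursive McCormick Linearization (FRML)

Set $y_j=x_j$ for $j\in[n]$. A *form* is an affine function, with rational coefficients, of the variables introduced so far. A *step* picks two forms $a_k,b_k$ and introduces the variable $y_k=a_kb_k$. When all steps are expanded, each form *represents* a polynomial in $x$. Interval arithmetic assigns each form an *enclosure*:

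$$[x_j]=[0,1],\qquad \Big[\lambda_0+\sum_k\lambda_ky_k\Big]=\lambda_0+\sum_k\lambda_k[y_k],\qquad [y_k]=[a_k]\cdot[b_k]. \tag{2}$$

Collecting like terms can only shrink an enclosure. So can replacing a variable by a form with a smaller enclosure.

**Definition 1.** An *FRML* $\mathcal L$ of $f$ consists of a sequence of steps, a form $\varphi$ that represents $f$, and a rational interval $I_k$ for each variable. The intervals follow (2), except that the interval of a product may be rounded outward. An FRML may also list linear equations whose two sides represent the same polynomial. It is *plain* if it lists none.

Let $[l,u]$ and $[l',u']$ be the intervals of $a_k$ and $b_k$. The McCormick inequalities of step $k$ are

$$(a_k-l)(b_k-l')\ge0,\quad (a_k-l)(u'-b_k)\ge0,\quad (u-a_k)(b_k-l')\ge0,\quad (u-a_k)(u'-b_k)\ge0, \tag{3}$$

with $a_kb_k$ replaced by $y_k$. The *bound* $\mathrm{LP}(\mathcal L)$ is the minimum of $\varphi$ subject to (3), the constraints $y_k\in I_k$, and the listed equations. The *size* of $\mathcal L$ is its number of steps, and its *length* is its number of bits.

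The *scope* of $x_j$ is $\{j\}$. The scope of a form is the union of the scopes of its variables, and the scope of $y_k$ is the union of those of $a_k$ and $b_k$. An FRML is *disjoint* if $a_k$ and $b_k$ always have disjoint scopes. An RML is a disjoint FRML in which $a_k$ and $b_k$ are single variables and equations identify variables with the same scope.

### 3.2 Dual Certificates

We call the polynomials $a_k-l$, $u-a_k$, $b_k-l'$, $u'-b_k$ the *bound factors* of step $k$, and give each the scope of $a_k$ or $b_k$ accordingly. The *atoms* are $1$, the polynomials $x_j$ and $1-x_j$, and the products in (3). Their scopes are $\emptyset$, $\{j\}$, and the scope of $y_k$, respectively.

**Lemma 1.** *Each bound factor of step $k$ is a nonnegative combination of atoms that precede step $k$ and whose scopes lie in its own. The polynomial $f-\mathrm{LP}(\mathcal L)$ is a nonnegative combination of atoms.*

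*Proof.* A bound factor is a nonnegative combination of the slacks $y_i-\min I_i$ and $\max I_i-y_i$ of the variables in its form. It therefore suffices to express these slacks by induction.

Suppose $l<u$ and $l'<u'$. The four products in (3), divided by $(u-l)(u'-l')$, sum to $1$. Weighted by $uu'$, $ul'$, $lu'$, and $ll'$, they sum to $y_k$. These weights lie in $I_k$, so both slacks of $y_k$ are nonnegative combinations of the four products. If $l=u$, then $y_k$ represents $l\,b_k$, and its slacks are nonnegative combinations of $1$, $b_k-l'$, and $u'-b_k$. The case $l'=u'$ is symmetric.

The second claim follows from LP duality, since each listed equation contributes the zero polynomial. ∎

### 3.3 Derivations and Proofs

To express case distinctions we add a second kind of step. For a form $t$, a *switch* $s=\mathrm{sw}(t)$ is a new indeterminate with enclosure $[0,1]$. Its intended value is $1$ if $t>0$, $0$ if $t<0$, and anything in $[0,1]$ if $t=0$. We write $t^+=st$ and $t^-=-(1-s)t$, so that $t=t^+-t^-$. Forms now represent polynomials in $x$ and the switches.

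**Definition 2.** A *derivation* is a sequence of steps of both kinds together with a list of lines $p\ge0$. Each $p$ is a form that represents the same polynomial as one of the following, and the line records which:

1. $1$, $x_j$, $1-x_j$, or a hypothesis;
2. $s$, $1-s$, $t^+$, or $t^-$, where $s=\mathrm{sw}(t)$;
3. $qr$ or $\lambda q+\mu r$, where $q,r$ are earlier lines and $\lambda,\mu\ge0$ are rational.

Its *length* is its number of bits plus $\log_2M$, where $M\ge2$ and $[-M,M]$ contains the enclosures of all its forms. A *proof of $f\ge c$* consists of the rational number $c$ and a derivation of $f-c\ge0$ from the integrality hypotheses $-x_j(1-x_j)\ge0$.

We write $p=0$ for the two lines $\pm p\ge0$. When a line is displayed as an expression, we add the steps needed to evaluate it.

**Lemma 2.** *Each of (a)–(d) takes a bounded number of extra steps and lines.*

(a) *If $s=\mathrm{sw}(t)$, then $st^-=0$ and $(1-s)t^+=0$. Equivalently, $s(1-s)t=0$.*

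(b) *From $p=0$ we obtain $pq=0$ for any form $q$.*

(c) *We have $t^2\ge0$ for any form $t$.*

(d) *Suppose $\omega\ge0$ and $\omega p\ge0$. From $\omega q\ge0$ we obtain $\omega pq\ge0$, and from $\omega-1\ge0$ we obtain $p\ge0$.*

(e) *Suppose a derivation contains $\omega\ge0$ and $\omega h_i\ge0$ for all $i$. If it can be extended to $p\ge0$ using the extra hypotheses $h_i\ge0$, then it can be extended to $\omega p\ge0$ without them, at polynomial cost in length.*

*Proof.* For (a), both $st^-$ and $(1-s)t^+$ are products of lines, and their sum is the zero polynomial. For (b), use $\pm pq=(\pm p)q^++(\mp p)q^-$. For (c), use $t^2=(t^+)^2+(t^-)^2-2t\cdot st^-$.

For (d), let $s=\mathrm{sw}(p)$. Then $-\omega p^-=(1-s)\cdot\omega p\ge0$, so $\omega p^-=0$. The two claims follow from

$$\omega pq=p^+\cdot\omega q-q\cdot\omega p^-,\qquad p=p^++(\omega-1)p^--\omega p^-.$$

For (e), derive $\omega q\ge0$ for each line $q$ of the extension in turn, using (d) for products. Each new form has bounded degree in old forms and switches, so $\log M$ grows by at most a constant factor. ∎

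By (b) and (c), Definition 2 contains the Boolean cone proof system of Alekseev et al. (2020), provided that system is charged for the bit length of its constants and for $\log M$.

## 4 Best Bound Linearization

Throughout, $\varepsilon\in(0,1)$ is a power of $1/2$. "Polynomial" means polynomial in the length of the input, including $n$ and $f$, and in $\log(1/\varepsilon)$.

**Theorem 1.** *From a proof of $f\ge c$, one can compute in polynomial time a plain FRML $\mathcal L$ of $f$ with $\mathrm{LP}(\mathcal L)\ge c-\varepsilon$. Conversely, from any FRML $\mathcal L$ of $f$, one can compute in polynomial time a proof of $f\ge\mathrm{LP}(\mathcal L)$.*

The form $\varphi$ must represent $f$ exactly, and the LP knows nothing about switches or integrality. We remove switches in §4.1 and integrality in §4.2.

### 4.1 Elimination of Switches

**Proposition 1.** *From a derivation of $f-c\ge0$ without hypotheses, one can compute in polynomial time a plain FRML of $f$ with bound at least $c-\varepsilon$.*

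The result follows from Lemmas 3, 4, and 5, which use product steps only. Fix $\eta=2^{-P}$ for an integer $P\ge2$. For a polynomial $p$ and an interval $I$, write $p\sqsubseteq I$ if some form built so far represents $p$ and has its enclosure inside $I$. One polynomial may satisfy several such relations through different forms, and we may use a different form for each of its occurrences.

**Lemma 3.** *Let $Q\sqsubseteq[1,H]$ for an integer $H\ge2$. With $O(\log H+\log P)$ steps we obtain $W\sqsubseteq[0,1]$ and $E\sqsubseteq[0,\eta]$ such that $QW=1-E$.*

*Proof.* Let $r=1-Q/H\sqsubseteq[0,1-1/H]$ and $k=\lceil\log_2(HP)\rceil$. By repeated squaring, build

$$W=\frac1H\prod_{i=0}^{k-1}\big(1+r^{2^i}\big),\qquad E=r^{2^k}.$$

Then $QW=1-E$, and both enclosures are nonnegative. Their upper ends are at most $H^{-1}\sum_{i<2^k}(1-1/H)^i\le1$ and $(1-1/H)^{HP}\le\eta$. ∎

**Lemma 4.** *Let $t\sqsubseteq[-1,1]$. With $O(P)$ steps we obtain a polynomial $s\sqsubseteq[0,1]$ such that $st\sqsubseteq[-2\eta,H]$ and $-(1-s)t\sqsubseteq[-2\eta,H]$, where $H=2^{O(P)}$.*

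*Proof.* Let $p_0=(1+t)/2$, $q_i=1-p_i$, and

$$p_{i+1}=\tfrac12\big(1-(1-p_i^2)^2\big)+\tfrac12\big(1-q_i^2\big)^2=3p_i^2-2p_i^3 .$$

The first expression shows that $p_i,q_i\sqsubseteq[0,1]$ for all $i$. Put $v_i=p_iq_i\sqsubseteq[0,1]$ and $Q_i=1+2v_i\sqsubseteq[1,3]$. Expanding gives

$$p_{i+1}-q_{i+1}=Q_i(p_i-q_i),\qquad v_{i+1}=v_i^2(3+4v_i).$$

Let $\lambda=13/15$. Since $1-3v_i=p_i^3+q_i^3$, we have

$$R_i:=\lambda Q_iv_i-v_{i+1}=\tfrac1{15}\,v_i\,(p_i^3+q_i^3)(13+20v_i)\sqsubseteq[0,5].$$

Let $G_i=Q_0\cdots Q_{i-1}\sqsubseteq[1,3^i]$ and $Z_i=\lambda^iG_i-v_i$. Then $Z_0=1-v_0$ and $Z_{i+1}=\lambda Q_iZ_i+R_i$. Evaluating this recursion gives $Z_i\sqsubseteq[0,8^i]$.

Take $T=5P$, so that $\lambda^T\le\eta$, and set $s=p_T$. Because $G_Tt=p_T-q_T$,

$$G_T\,(st+\lambda^T)=p_T^2+Z_T,\qquad G_T\,\big(-(1-s)t+\lambda^T\big)=q_T^2+Z_T .$$

Let $X$ be either polynomial multiplying $G_T$ on the left. Then $G_TX\sqsubseteq[0,8^T+1]$, and direct evaluation gives $X\sqsubseteq[-1,2]$. Applying Lemma 3 to $G_T$ yields

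$$X=W\cdot(G_TX)+E\cdot X\sqsubseteq[-\eta,8^T+3].$$

Subtracting $\lambda^T$ completes the proof. ∎

Repeated products could make upper ends doubly exponential. The next lemma prevents this by combining the lower end of one form with the upper end of another.

**Lemma 5.** *Suppose $p\sqsubseteq[-\delta,H]$ and $p\sqsubseteq[-M,M]$, where $H,M\ge2$ are integers and $0\le\delta\le M$. With $O(\log H+\log P)$ steps we obtain $p\sqsubseteq[-\delta-2M\eta,\,4M]$.*

*Proof.* Let $q=(p+\delta)/(2M)$. The first form gives $1+q\sqsubseteq[1,H+2]$, and the second gives $1+q\sqsubseteq[0,2]$. Apply Lemma 3 to the first, so that $(1+q)W=1-E$. Using the second,

$$q=(1-W)(1+q)-E\sqsubseteq[-\eta,2].$$

Now use $p=2Mq-\delta$. ∎

*Proof of Proposition 1.* Let the integer $\sigma$ bound the length of the derivation, so that $M=2^\sigma$ bounds its enclosures and multipliers. Put $\delta_i=(6M)^i\eta$, and choose $P=O(\sigma^2+\log(1/\varepsilon))$ with $\delta_\sigma\le\varepsilon/2$.

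Go through the steps in order, and replace each switch $\mathrm{sw}(t)$ by the polynomial that Lemma 4 gives for $t/M$. Every form of the derivation keeps an enclosure inside $[-M,M]$. All polynomial identities survive the substitution.

We claim that the $i$th line $p$ can be given a form with $p\sqsubseteq[-\delta_i,4M]$. First we obtain $p\sqsubseteq[-4M\delta_{i-1},H]$ with $\log H=O(P+\sigma)$, as follows.

- The lines $1$, $x_j$, $1-x_j$, $s$, and $1-s$ have forms with enclosure inside $[0,1]$.
- For $t^\pm$, Lemma 4 gives the lower end $-2M\eta$.
- For $\lambda q+\mu r$, induction gives the interval $[-2M\delta_{i-1},8M^2]$.
- For $qr$, induction gives the interval $[-4M\delta_{i-1},16M^2]$.

Lemma 5 now proves the claim, because $4M\delta_{i-1}+2M\eta\le\delta_i$. The last line still represents $f-c$, since that polynomial contains no switch. Adding $c$ gives a form $\varphi$ for $f$ whose enclosure has lower end at least $c-\varepsilon/2$.

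It remains to round. The construction has polynomially many steps, say $K$, and coefficients of polynomial length. There is a polynomially bounded $B$ such that $2^B$ bounds all enclosures and the absolute sum of the coefficients of each form. Define $I_k$ by rounding outward to multiples of $2^{-P'}$. If the earlier endpoints are off by at most $e\le2^{-B}$, then the new ones are off by at most $3\cdot4^Be+2^{-P'}$. Hence some $P'=O(KB+\log(1/\varepsilon))$ keeps the lower end of the interval of $\varphi$ at least $c-\varepsilon$. The constraints $y_k\in I_k$ then force $\varphi\ge c-\varepsilon$. ∎

### 4.2 Elimination of Integrality

**Proposition 2.** *From a proof of $f\ge c$, one can compute in polynomial time a derivation of $f-c+\varepsilon\ge0$ without hypotheses.*

We would like to round $x$ to a binary point without increasing $f$, and then apply the given proof to that point. But a continuous map from the box to its vertices is constant. We therefore build polynomially many candidate roundings, at least one of which is integral at each $x$, and combine them with weights.

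In a derivation, a *bit* is a form $z$ with enclosure inside $[0,1]$ for which $z(1-z)=0$ has been derived. Lemma 2(c) then gives $z\ge0$ and $1-z\ge0$. Complements and products of bits are bits, because

$$zz'(1-zz')=z'\cdot z(1-z)+z^2\cdot z'(1-z').$$

So Boolean circuits map bits to bits. Any fixed polynomial identity among boundedly many bits that holds for all binary values follows from Lemma 2(b). An *integer form* is a form $a_0+\sum_ia_iz_i$ with integer coefficients and bits $z_i$.

**Lemma 6.** *Let $p$ be an integer form with $\sum_{i\ge0}|a_i|<2^B$. At cost polynomial in $B$ and the length of $p$, we obtain bits $e_0,\dots,e_B$ and the lines*

$$p+2^B=\sum_{i=0}^B2^ie_i,\qquad e_B\,p\ge0,\qquad (1-e_B)(-p-1)\ge0 .$$

*Proof.* Complement the bits with negative coefficients, and expand all coefficients in binary. This writes $p+2^B$ as a sum of bits, including constant bits, whose weights are powers of two with total less than $2^{B+1}$.

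Process the weights in increasing order. While at least three bits have weight $2^i$, use a full adder to replace three of them by one bit of weight $2^i$ and one of weight $2^{i+1}$. If two remain, use a half adder. Each replacement is a fixed identity among bits. A group of $k$ bits produces $\lfloor k/2\rfloor$ carries, so polynomially many adders are used and no carry reaches weight $2^{B+1}$. This proves the equation.

Modulo that equation and $e_B(1-e_B)=0$, the other two expressions equal $e_B\sum_{i<B}2^ie_i$ and $(1-e_B)\sum_{i<B}2^i(1-e_i)$. ∎

*Proof of Proposition 2.* Choose the least $L\ge1$ with $2^{-L}n\sum_i|\alpha_i|\le\varepsilon$.

**Step 1: folding.** For $j\in[n]$ and $i\in[L]$, define

$$t_{j,0}=2x_j-1,\qquad s_{j,i}=\mathrm{sw}(t_{j,i-1}),\qquad t_{j,i}=2(2s_{j,i}-1)\,t_{j,i-1}-1 .$$

With $t=t_{j,i-1}$ and $s=s_{j,i}$, we have

$$1+t_{j,i}=2(t^++t^-),\qquad 1-t_{j,i}=2s(1-t)+2(1-s)(1+t).$$

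By induction we derive $-1\le t_{j,i}\le1$.

**Step 2: candidate grid points.** Let $R=nL$ and $\theta_r=(r+1)/(R+2)$ for $r=0,\dots,R$. Fix $r$, and let $w_{j,i}=\mathrm{sw}(s_{j,i}-\theta_r)$. Write $w=w_{j,i}$, and keep $s,t$ as above.

Multiplying $w(s-\theta_r)\ge0$ by $t^-$ and using $st^-=0$ gives $-\theta_rwt^-\ge0$. Multiplying $(1-w)(\theta_r-s)\ge0$ by $t^+$ and using $(1-s)t^+=0$ gives $-(1-\theta_r)(1-w)t^+\ge0$. Hence $wt^-=(1-w)t^+=0$, and therefore

$$t_{j,i-1}=(2w-1)(t^++t^-)=(2w_{j,i}-1)\,\frac{1+t_{j,i}}2 . \tag{4}$$

Define

$$\pi_{j,i}=\prod_{k\le i}(2w_{j,k}-1),\qquad \hat x^r_j=\sum_{i=1}^L2^{-i}\,\frac{1+\pi_{j,i}}2 .$$

Multiply (4) by $2^{1-i}\pi_{j,i-1}$ and sum over $i$. The result rearranges to

$$x_j-\hat x^r_j=2^{-L}\,\frac{1+\pi_{j,L}\,t_{j,L}}2 .$$

The bounds $\pm1$ pass to products through $2(1\pm ab)=(1+a)(1\pm b)+(1-a)(1\mp b)$. So we derive $0\le\hat x^r_j\le1$ and $0\le x_j-\hat x^r_j\le2^{-L}$. Changing one coordinate at a time in each monomial now gives, without hypotheses,

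$$f(x)-f(\hat x^r)+\varepsilon\ge0. \tag{5}$$

**Step 3: from a grid point to a vertex.** Keep $r$ fixed, and adopt the temporary hypotheses $-w_{j,i}(1-w_{j,i})\ge0$ for all $j,i$. We derive $f(\hat x^r)\ge c$.

The forms $(1+\pi_{j,i})/2$ are now bits, because

$$1-\pi_{j,i}^2=4\sum_{k\le i}\pi_{j,k-1}^2\,w_{j,k}(1-w_{j,k}).$$

Thus $2^L\hat x^r_j$ is an integer form.

We construct bits $z_1,\dots,z_n$ in order. Let $v^j=(z_1,\dots,z_j,\hat x^r_{j+1},\dots,\hat x^r_n)$, and let $g$ be the partial derivative of $f$ in coordinate $j$ at $v^{j-1}$. After clearing denominators, $g$ is an integer combination of products of at most $n$ integer forms.

A product of two integer forms is an integer form. We shorten it by Lemma 6 after each multiplication, so that its number of bits grows by only $O(L)$ each time. At polynomial cost, a positive multiple of $g$ is thus shown to equal an integer form. Lemma 6 then gives a bit $e$ with $eg\ge0$ and $-(1-e)g\ge0$. Set $z_j=1-e$. Since $f$ is multilinear,

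$$f(v^{j-1})-f(v^j)=(\hat x^r_j-z_j)\,g=\hat x^r_j\cdot eg+(1-\hat x^r_j)\cdot\big(-(1-e)g\big)\ge0 .$$

Summing over $j$ gives $f(\hat x^r)\ge f(z)$. Now copy the given proof with $z$ in place of $x$. Its integrality hypotheses and its bounds on the variables hold because the $z_j$ are bits, and its enclosures do not grow. This yields $f(z)\ge c$.

**Step 4: combining the candidates.** The polynomial $\Pi(\theta)=\prod_{j,i}(\theta-s_{j,i})$ is monic of degree $R$ in $\theta$. Comparing leading coefficients in Lagrange's interpolation formula gives the identity

$$\sum_{r=0}^R\gamma_r\Pi(\theta_r)=1,\qquad\text{where }\gamma_r=\prod_{r'\ne r}(\theta_r-\theta_{r'})^{-1}.$$

Let $\omega_r=(\gamma_r\Pi(\theta_r))^+$. Then $\omega_r\ge0$, and $\sum_r\omega_r-1=\sum_r(\gamma_r\Pi(\theta_r))^-\ge0$.

For the switches of candidate $r$, Lemma 2(a) gives $w_{j,i}(1-w_{j,i})(s_{j,i}-\theta_r)=0$. Since $\omega_r$ is a multiple of $s_{j,i}-\theta_r$, Lemma 2(b) gives $\omega_rw_{j,i}(1-w_{j,i})=0$. By Lemma 2(e), Step 3 becomes a derivation of $\omega_r(f(\hat x^r)-c)\ge0$ without hypotheses. Add $\omega_r$ times (5), and sum over $r$:

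$$\Big(\sum_r\omega_r\Big)\big(f(x)-c+\varepsilon\big)\ge0 .$$

Lemma 2(d) cancels the first factor.

There are $R+1$ candidates, each of polynomial cost. The enclosure of $t_{j,i}$ is bounded by $2^{i+1}$. Those of $\pi_{j,i}$, $\hat x^r_j$, $\Pi(\theta_r)$, the monomials, and all bits are bounded by $1$. Every other form has bounded degree in these forms, their partial products, switches, and forms of the given proof, with coefficients of polynomial length. So the whole derivation has polynomial length. ∎

*Proof of Theorem 1.* Apply Propositions 2 and 1, each with error $\varepsilon/2$. For the converse, the proof of Lemma 1 is itself a derivation, whose lines are the slacks, bound factors, and atoms. Its enclosures lie inside the intervals of $\mathcal L$, and an optimal dual solution can be computed in polynomial time. ∎

## 5 Consequences for Exact Methods

A *branch-and-cut run* on an RML is a binary tree whose nodes hold lists of linear inequalities. The root starts with the constraints of the RML and $1\ge0$. Each child inherits the list of its parent. The following operations are allowed, and all multipliers are recorded.

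1. Add a nonnegative combination of listed inequalities.
2. Add the inequalities (3) for bounds $l,u,l',u'$ that appear in the list.
3. Branch on $a\ge0$ versus $-a\ge0$, for any form $a$.
4. Branch on $a\ge0$ versus $-a-1\ge0$, for any form $a$ with integer coefficients.
5. Add an inequality that follows by operation 1 on both sides of a disjunction as in operation 4.

The run *certifies* $f\ge c$ if each leaf lists $\varphi-c\ge0$ or $-1\ge0$. Operations 1–3 cover spatial branch-and-bound with LP-based bound tightening. Operation 5 covers Chvátal–Gomory, lift-and-project, and all other split cuts.

**Corollary 1.** *A plain FRML of $f$ with bound at least $c-\varepsilon$ can be computed in polynomial time from any of the following:*

(a) *a branch-and-cut run that certifies $f\ge c$;*

(b) *a rational identity $f-c=\sum_k\lambda_kp_k^2+\sum_jq_j\,x_j(1-x_j)$ with all $\lambda_k\ge0$;*

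(c) *an Extended Resolution refutation of a 3-CNF formula, where $f$ counts the violated clauses and $c=1$.*

*Proof.* By Theorem 1, it suffices to build a proof of $f\ge c$ in each case.

(a) Under the integrality hypotheses, every variable of an RML represents a bit. We assign a weight $\omega$ to each node and derive $\omega\ge0$ and $\omega h\ge0$ for each of its inequalities $h\ge0$. The root has weight $1$, and its inequalities are derived as in Lemma 1.

Operation 1 preserves this property. So does operation 2, by Lemma 2(d). At a branching, give the children the weights $\omega e$ and $\omega(1-e)$, where $e=\mathrm{sw}(a)$ for operation 3 and $e$ is the top bit from Lemma 6 for operation 4. For operation 5, derive the cut under both weights and add the two lines.

A leaf with $-1\ge0$ has $\omega=0$. Hence $\omega(f-c)\ge0$ at every leaf. The leaf weights have enclosures inside $[0,1]$ and sum to the polynomial $1$.

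(b) Use Lemma 2(b) and (c).

(c) Extension variables are Boolean functions of earlier variables, so we define them as bits. For a clause $C$, let the bit $v_C$ be the product of its negated literals. Let $\omega$ be the product of $1-v_C$ over the input clauses. Then $\omega v_C=0$ for all input and extension clauses. If $C$ is the resolvent of $C'$ and $C''$, then reducing repeated bits gives $v_C=v_Cv_{C'}+v_Cv_{C''}$, so again $\omega v_C=0$. The empty clause gives $\omega=0$. Finally, with $v_1,v_2,\dots$ denoting the bits of the input clauses,

$$f-1+\omega=\sum_iv_i\Big(1-\prod_{k<i}(1-v_k)\Big)\ge0. \qquad ∎$$

If $f$ has integer coefficients, $\varepsilon=1/2$ suffices to certify the optimum. So every such MLP that is solved by a short run is solved at the root after a short rewriting.

The same strength makes the best bound hard to approach, even by methods that do not produce a linearization. Let $\beta_\ell(f)$ be the best bound of an FRML of length at most $\ell$.

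**Corollary 2.** *Suppose an algorithm takes a cubic MLP and $\ell$ in unary, and returns in polynomial time a number between $\beta_\ell(f)-1/4$ and $\min f$. Then satisfiable 3-CNF formulas can be distinguished from those with an Extended Resolution refutation of length $\sigma$, in time polynomial in $\sigma$ and the formula.*

*Proof.* Let $f$ count the violated clauses, and let $\ell$ be the length bound of Corollary 1(c) for $\varepsilon=1/2$. The output is at most $0$ in the first case and at least $1/4$ in the second. ∎

Such a distinguisher gives feasible interpolation for Extended Frege. Krajíček and Pudlák (1998) showed that this would allow circuits of polynomial size to break RSA.

Finally, Proposition 1 and the proof of Corollary 1(a) extend to polynomial programs with constraints $h(x)\ge0$. Give each $h$ its own variable, and intersect the interval of that variable with $[0,\infty)$. A hypothesis $h\ge0$ is then handled like the line $x_j\ge0$, and nothing else changes. Binary variables enter through the constraints $-x_j(1-x_j)\ge0$, with operations 4 and 5 restricted to them. Thus spatial branch-and-cut for constrained polynomial programs on the box can also be moved to the root.

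## 6 Disjoint Linearization

The construction in §4 multiplies factors that share variables. We show that this cannot be avoided.

Disjoint FRMLs are already much stronger than RMLs. They include Example 2 and every Sherali–Adams certificate. They also include every decomposition of $f-c$ into nonnegative functions given by ordered decision diagrams, each with its own variable order, at one step per arc.

**Theorem 2.** *There is an absolute constant $\delta>0$ with the following property. For each fixed $\varepsilon$ and infinitely many $n$, there is an MLP with $n$ variables, degree $O(\log n)$, $n^{O(1)}$ monomials, and $|f|\le1$, such that:*

(a) *some plain FRML of length $n^{O(1)}$ has bound at least $-\varepsilon$;*

(b) *some disjoint FRML of size $n^{O(1)}$ has bound at least $-1$;*

(c) *every disjoint FRML of size at most $2^{\delta n}$ has bound less than $-1+\varepsilon$, whatever its coefficients and equations.*

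The proofs for this section are in Appendix A.

### 6.1 Balanced Products

A partition $[n]=A\cup B$ is *balanced* if $|A|,|B|\ge n/3$. A *balanced product* is a function $g(x_A)h(x_B)$ on $\{0,1\}^n$, with $g,h\ge0$, for some balanced partition. A *balanced rectangle* is a set $X\times Y\subseteq\{0,1\}^A\times\{0,1\}^B$ for such a partition.

**Proposition 3.** *Let $n\ge3$. If a disjoint FRML of size $K$ has bound at least $c$, then on $\{0,1\}^n$ the function $f-c$ is a sum of at most $(4K+1)(4K+2n+1)$ balanced products.*

Different products may use different partitions. This is the main difficulty in the lower bound.

### 6.2 Hard Instances

For a graph on $[N]$ and $z\in\{\pm1\}^N$, let $F(z)$ be the average of $z_jz_{j'}$ over the edges. Write $z_S=\prod_{j\in S}z_j$. A *pseudo-expectation of degree $D$* is a linear functional $\tilde{\mathbb E}$ on multilinear polynomials of degree at most $D$ such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}g\ge0$ for every nonnegative function $g$ of at most $D$ variables. In particular, $|\tilde{\mathbb E}z_S|\le1$. We use two published results.

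- **Charikar, Makarychev, and Makarychev (2009)**; see also Kothari et al. (2017, Theorem 7.4). For each $\varepsilon'>0$ there is $\gamma\in(0,1)$ such that, for infinitely many $N$, some graph on $[N]$ has $\min F\ge-\varepsilon'$ and a pseudo-expectation of degree $\lfloor N^\gamma\rfloor$ with $\tilde{\mathbb E}F\le-1+\varepsilon'$.
- **Charikar and Wirth (2004).** Let $0<\xi\le1/2$. If the vertices can be assigned unit vectors whose average inner product over the edges is at most $-\xi$, then $\min F\le-\Omega(\xi/\log(1/\xi))$.

Choose $\varepsilon'\le\varepsilon/2$ so small that, by the second result, the graphs in the first result admit no unit vectors with average inner product below $-\varepsilon/4$. For a large absolute constant $C$, set

$$n=\lfloor N^\gamma\rfloor,\qquad b=\lceil C\log_2N\rceil,\qquad d=\lceil12n/b\rceil .$$

For large $N$ we have $bd\le13n$ and $2d\le n$.

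Give each $j\in[N]$ a list of $b$ *links* $(i,i')$, drawn independently and uniformly from $[n]^2$. Define

$$\chi_j(x)=\prod_{\text{links }(i,i')\text{ of }j}(1-2x_ix_{i'}),\qquad \chi_S=\prod_{j\in S}\chi_j .$$

Let $f$ be the multilinear polynomial that agrees with $F(\chi_1,\dots,\chi_N)$ on $\{0,1\}^n$. It has degree at most $4b$ and at most $N^24^b$ monomials.

We test balanced products against the function

$$\Lambda(x)=\sum_{|S|\le2d}\tilde{\mathbb E}[z_S]\,\chi_S(x).$$

Below, $\mathbb E$ denotes the average over $\{0,1\}^n$.

**Proposition 4.** *There is an absolute constant $\delta_0>0$ such that, with probability $1-o(1)$ over the links:*

(a) *$\mathbb E[\Lambda\chi_T]=\tilde{\mathbb E}[z_T]+o(1)$, uniformly for $|T|\le2$;*

(b) *$\mathbb E[\Lambda\mathbf 1_R]\ge-2^{-\delta_0n}$ for every balanced rectangle $R$.*

## 7 Conclusion and Future Work

Once the objective may be rewritten, finding a short linearization with a given bound is equivalent to finding a short proof of that bound. Branching, split cuts, and sums of squares then save at most a polynomial amount over McCormick's envelopes alone. With disjoint factors this equivalence fails by an exponential margin.

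Theorem 1 converts a proof that is already known, so it does not by itself give a faster algorithm. Its linearizations also use intermediate polynomials of high degree and require high precision. Finding numerically stable rewritings that capture useful families of cuts is a natural next step. Two theoretical questions remain open: whether Theorem 1 holds with $\varepsilon=0$, and whether Theorem 2 holds for explicit objectives of bounded degree.

## References

- Y. Alekseev, D. Grigoriev, E. A. Hirsch, and I. Tzameret. Semi-algebraic proofs, IPS lower bounds and the τ-conjecture: can a natural number be negative? *STOC*, 2020.
- B. Beach, R. Hildebrand, and J. Huchette. Compact mixed-integer programming formulations in quadratic optimization. *J. Global Optim.* 84, 2022.
- N. Boland, S. S. Dey, T. Kalinowski, M. Molinaro, and F. Rigterink. Bounding the gap between the McCormick relaxation and the convex hull for bilinear functions. *Math. Program.* 162, 2017.
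- B. Cavalar, T. B. Fabris, P. Mukhopadhyay, S. Srinivasan, and A. Yehudayoff. Negations are powerful even in small depth. arXiv:2512.19515, 2025.
- S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *J. ACM* 63, 2016.
- M. Charikar, K. Makarychev, and Y. Makarychev. Integrality gaps for Sherali–Adams relaxations. *STOC*, 2009.
- M. Charikar and A. Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. *FOCS*, 2004.
- A. Chattopadhyay, R. Datta, and P. Mukhopadhyay. Lower bounds for monotone arithmetic circuits via communication complexity. *STOC*, 2021.
- S. Fomin, D. Grigoriev, and G. Koshevoy. Subtraction-free complexity, cluster transformations, and spanning trees. *Found. Comput. Math.* 16, 2016.
- M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM J. Comput.* 45, 2016.
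- M. Göös, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.
- D. Handelman. Representing polynomials by positive linear functions on compact convex polyhedra. *Pacific J. Math.* 132, 1988.
- P. Hrubeš. On ε-sensitive monotone computations. *Comput. Complexity* 29, 2020.
- A. Khajavirad. On the strength of recursive McCormick relaxations for binary polynomial optimization. *Oper. Res. Lett.* 51, 2023.
- P. K. Kothari, R. Meka, and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. *STOC*, 2017. arXiv:1610.02704.
- J. Krajíček and P. Pudlák. Some consequences of cryptographical conjectures for $S^1_2$ and EF. *Inform. Comput.* 140, 1998.
- M. Laurent and Z. Sun. Handelman's hierarchy for the maximum stable set problem. *J. Global Optim.* 60, 2014.
- J. Luedtke, M. Namazifar, and J. Linderoth. Some results on the strength of relaxations of multilinear functions. *Math. Program.* 136, 2012.
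- G. P. McCormick. Computability of global solutions to factorable nonconvex programs: Part I. *Math. Program.* 10, 1976.
- J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, 1956.
- F. Part. Nonnegative rank bounds for the algebraic monotone calculus. arXiv:2611.01055, 2026.
- A. U. Raghunathan, C. Cardonha, D. Bergman, and C. J. Nohra. Recursive McCormick linearization of multilinear programs. arXiv:2207.08955, 2022.
- R. Raz and A. Yehudayoff. Multilinear formulas, maximal-partition discrepancy and mixed-sources extractors. *J. Comput. Syst. Sci.* 77, 2011.
- A. Razborov. A new kind of tradeoffs in propositional proof complexity. *J. ACM* 63, 2016.
- E. Schutte and M. Walter. Relaxation strength for multilinear optimization: McCormick strikes back. arXiv:2311.08570, 2023.
- H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* 3, 1990.
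- M. Tawarmalani, S. Ahmed, and N. V. Sahinidis. Product disaggregation in global optimization and relaxations of rational programs. *Optim. Eng.* 3, 2002.

## Appendix A: Proofs of Section 6

*Proof of Proposition 3.* Call a bound factor *large* if its scope has more than $2n/3$ elements. Treat $f-c$ as one more large bound factor, with scope $[n]$, placed after all steps.

We maintain a representation of $f-c$ as a sum of balanced products and terms $p\,h_p$. Here $p$ is a large bound factor, and $h_p\ge0$ depends only on variables outside the scope of $p$. Initially the only term is $(f-c)\cdot1$.

Process the large bound factors from last to first. By Lemma 1, write $p=\sum_g\lambda_gg$ over earlier atoms $g$ whose scopes lie in that of $p$. Consider a term $\lambda_g\,g\,h_p$.

- Suppose the scope of $g$ has at most $2n/3$ elements. Choose a set $A$ of size $\lfloor2n/3\rfloor$ between the scopes of $g$ and $p$. The term is a balanced product for $A$.
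- Otherwise $g=p'q'$ for bound factors with disjoint scopes, where the scope of $p'$ has more than $n/3$ elements. If $p'$ is not large, then $p'\cdot(\lambda_gq'h_p)$ is a balanced product. If it is large, add $\lambda_gq'h_p$ to $h_{p'}$.

Each pair $(p,g)$ contributes at most one balanced product. There are at most $4K+1$ choices of $p$ and $4K+2n+1$ choices of $g$. ∎

For $S\subseteq[N]$, let $H_S$ be the multigraph formed by the $b|S|$ links of the elements of $S$. A matching in $H_S$ is *induced* if no other link joins two distinct matched vertices. Put $\rho=10^{-3}$.

**Lemma 7.** *There is an absolute constant $\mu\in(0,1)$ such that, for $C\ge100$, the following hold with probability $1-o(1)$.*

(P1) *If $A',B'\subseteq[n]$ are disjoint and each has at least $n/4$ elements, then fewer than $d$ elements of $[N]$ have no link between $A'$ and $B'$.*

(P2) *If $1\le|S|\le3d$, then every set of at least $\rho b|S|$ links of $H_S$ contains an induced matching of size at least $\mu b|S|$.*

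*Proof.* A link joins $A'$ and $B'$ with probability at least $1/8$. So (P1) fails with probability at most $3^nN^d(7/8)^{bd}\le3^n2^{-0.18bd}=o(1)$.

For (P2), fix $S$ and let $\ell=b|S|\le39n$. Let $\Delta$ be a large absolute constant. Call a link *good* if it is not a loop, has no parallel link, and has both endpoints of degree at most $\Delta$ in $H_S$.

At most $w=\lceil2\ell/\Delta\rceil\le3\ell/\Delta$ vertices have degree above $\Delta$. The probability that some set of $w$ vertices receives at least $\rho\ell/4$ of the $2\ell$ endpoints is at most

$$\binom nw4^\ell\Big(\frac wn\Big)^{\rho\ell/4}\le(4e)^\ell\Big(\frac{117}\Delta\Big)^{\rho\ell/8}\le2^{-\ell},$$

provided $\Delta$ is large enough. Next, each link is a loop or repeats an earlier link with conditional probability at most $79/n$. This happens at least $\rho\ell/8$ times with probability at most $2^\ell(79/n)^{\rho\ell/8}\le2^{-\ell}$.

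Outside these two events, at most $\rho\ell/2$ links are not good. Since $\sum_{k\ge1}2N^k2^{-bk}=o(1)$, this holds for all $S$ at once with probability $1-o(1)$.

A set of at least $\rho\ell$ links then contains at least $\rho\ell/2$ good ones. Choose among them greedily, each time discarding the good links that touch a neighbor of either endpoint. Each choice discards at most $2\Delta^2$ links. This proves (P2) with $\mu=\rho/(4\Delta^2)$. ∎

*Proof of Proposition 4.* Assume (P1) and (P2), and let $N$ be large. Set

$$\tau=\mu/8,\qquad \delta_0=\tau/200,\qquad C=52/\delta_0,\qquad \kappa=2\tau\rho b .$$

(a) Let $1\le|S|\le3d$, and fix all variables outside an induced matching given by (P2). Each matched pair contributes an independent factor $(-1)^{x_ix_{i'}+\text{affine}}$, whose mean is $\pm1/2$. Hence $|\mathbb E\chi_S|\le2^{-\mu b|S|}$. Since $\chi_S\chi_T=\chi_{S\triangle T}$ on $\{0,1\}^n$, the error in (a) is at most $\sum_{k\ge1}N^k2^{-\mu bk}=o(1)$.

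(b) Fix a balanced partition $(A,B)$, and write $\mathrm{val}(R)=-\mathbb E[\Lambda\mathbf 1_R]$. A *cell* is a triple $(R,I,U)$ such that:

- $R$ is a rectangle for $(A,B)$;
- $I\subseteq[n]$, and $x_I$ is constant on $R$;
- $U\subseteq[N]$ and $|U|<d$;
- for each $j\in U$, the function $\chi_j$ is constant on $R$, and $j$ has no link between $A\setminus I$ and $B\setminus I$.

The *potential* of the cell is $\mathrm{val}(R)\,2^{(1-\tau)|I|+\kappa|U|}$.

Suppose (b) fails for this partition. Then a cell with $I=U=\emptyset$ has potential above $2^{-\delta_0n}$. Let $(R,I,U)$, with $R=X\times Y$, be a cell of maximum potential. We reach a contradiction in five steps.

**Step 1: few variables are fixed.** We have $|\Lambda|\le N^{4d}\le2^{52n/C}=2^{\delta_0n}$, so $\mathrm{val}(R)\le2^{\delta_0n-|I|}$. The lower bound on the potential gives

$$\tau|I|\le2\delta_0n+\kappa d\le0.036\,\tau n .$$

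**Step 2: many links cross.** We claim that every nonempty $S\subseteq[N]\setminus U$ with $|S|\le2d$ has at least $\rho b|S|$ links between $A\setminus I$ and $B\setminus I$.

Suppose not, and let $I'$ contain one endpoint of each such link. Then $|I'|\le\rho b|S|\le0.026n$, so $|I\cup I'|\le n/12$. No element of $U\cup S$ has a link between $A\setminus(I\cup I')$ and $B\setminus(I\cup I')$. By (P1), $|U\cup S|<d$.

Split $R$ according to $x_{I'}$. On each piece, every $\chi_j$ with $j\in S$ is a sign depending on $x_A$ times a sign depending on $x_B$. Split further according to these signs. We obtain at most $2^{|I'|+2|S|}$ rectangles, each forming a cell with $I\cup I'$ and $U\cup S$. For one of them, the potential is multiplied by at least

$$2^{-\tau|I'|-2|S|+\kappa|S|}\ge2^{(\tau\rho b-2)|S|}>1 .$$

This contradicts maximality and proves the claim.

**Step 3: passing to a spread rectangle.** Call a nonempty set $X'\subseteq X$ *spread* if, for every $I'\subseteq A\setminus I$, each value of $x_{I'}$ occurs on at most a fraction $4n\,2^{-(1-\tau)|I'|}$ of $X'$. Define spread subsets of $Y$ in the same way.

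Starting from $X$, repeatedly remove the set $X_k$ of all points that take a violating value on some index set $I_k$. Stop when the remainder $X'$ is spread or empty. The fractions removed sum to at most $1+\ln|X|\le n$. Hence

$$\sum_k2^{-(1-\tau)|I_k|}\le\tfrac14 .$$

Each $(X_k\times Y,\,I\cup I_k,\,U)$ is a cell, so maximality gives $\mathrm{val}(X_k\times Y)\le2^{-(1-\tau)|I_k|}\,\mathrm{val}(R)$. The removed pieces therefore carry at most a quarter of $\mathrm{val}(R)$.

Treat $Y$ likewise, with pieces $X'\times Y_k$. The remaining rectangle $R'=X'\times Y'$ has $\mathrm{val}(R')\ge\mathrm{val}(R)/2>0$. In particular, both sides are nonempty and spread.

**Step 4: the remaining signs are nearly unbiased.** Let $\beta_S=\mathbb E[\chi_S\mid R']$. Take $S$ as in Step 2, and put $\ell=b|S|$. Let $V_A$ and $V_B$ be the sets of endpoints of its links in $A\setminus I$ and $B\setminus I$. Then $|V_A|+|V_B|\le2\ell$.

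On $R'$, the function $\chi_S$ is the product of a sign depending on $x_{V_A}$, a sign depending on $x_{V_B}$, and $(-1)^{x_{V_A}^\top\Gamma x_{V_B}}$. Here $\Gamma$ counts the crossing links modulo $2$. By Step 2 and (P2), $\Gamma$ contains an identity submatrix of order at least $\mu\ell$. So its rank $r$ over $\mathbb F_2$ is at least $\mu\ell$.

Up to permutations, the matrix with entries $(-1)^{x_{V_A}^\top\Gamma x_{V_B}}$ is a Hadamard matrix of order $2^r$ tensored with an all-ones matrix. Its spectral norm is therefore $2^{(|V_A|+|V_B|-r)/2}$. By Step 3, the distribution of $x_{V_A}$ has squared Euclidean norm at most $4n\,2^{-(1-\tau)|V_A|}$, and similarly for $x_{V_B}$. These two vectors of variables are independent on $R'$, so

$$|\beta_S|\le4n\,2^{\tau\ell-r/2}\le4n\,2^{-3\tau\ell}.$$

Since $4nN\le2^{\tau b}$, we conclude that

$$\sum_{S\subseteq[N]\setminus U,\ |S|=k}|\beta_S|\le2^{-2\tau bk}\qquad\text{for }1\le k\le2d. \tag{6}$$

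**Step 5: positivity.** Let $a_j$ be the constant value of $\chi_j$ for $j\in U$, and write $a_T=\prod_{j\in T}a_j$. Then

$$\mathbb E[\Lambda\mid R']=\sum_{S\subseteq[N]\setminus U,\ |S|\le2d}\beta_Sc_S,\qquad c_S=\sum_{T\subseteq U,\ |T|\le2d-|S|}a_T\,\tilde{\mathbb E}[z_{S\cup T}].$$

If $|S|\le d$, then $c_S=\tilde{\mathbb E}\big[z_S\prod_{j\in U}(1+a_jz_j)\big]$. The functions $(1\pm z_S)\prod_{j\in U}(1+a_jz_j)$ are nonnegative and depend on at most $2d$ variables, so $|c_S|\le c_\emptyset$. By (6) and $\beta_\emptyset=1$, the terms with $|S|\le d$ have a nonnegative sum.

For larger $S$ we use $|c_S|\le2^d$ and (6). This gives $\mathbb E[\Lambda\mid R']\ge-2^{d+1-2\tau bd}$. Since $R'$ has measure at most $2^{-|I|}$,

$$\mathrm{val}(R)\le2\,\mathrm{val}(R')\le2^{-|I|+d+2-2\tau bd}.$$

The maximum potential is thus at most $2^{\kappa d+d+2-2\tau bd}\le2^{-\tau bd}<2^{-\delta_0n}$, a contradiction. ∎

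*Proof of Theorem 2.* Fix links that satisfy Proposition 4.

(a) Write $F(z)=z^\top Gz$, with $G$ symmetric and zero on the diagonal. By the choice of $\varepsilon'$ and semidefinite duality, there is a vector $\nu\ge0$ with $\sum_j\nu_j\le\varepsilon/4$ and $G+\mathrm{diag}(\nu)\succeq0$. Round each $\nu_j$ up to a multiple of $\varepsilon/(4N)$. Then $\sum_j\nu_j\le\varepsilon/2$, and

$$F(z)+\sum_j\nu_j=z^\top\big(G+\mathrm{diag}(\nu)\big)z+\sum_j\nu_j(1-z_j^2).$$

A rational $LDL^\top$ factorization writes the first term on the right as a nonnegative combination of squares, of polynomial length.

Substitute $z_j=\chi_j(x)$. All resulting polynomials have $n^{O(1)}$ monomials and degree $O(\log n)$. Reducing them monomial by monomial modulo the polynomials $x_i(1-x_i)$ turns $F$ into $f$ and each $1-\chi_j^2$ into $0$. This gives an identity of polynomial length as in Corollary 1(b), with $c\ge-\varepsilon/2$. Apply that corollary with error $\varepsilon/2$.

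(b) For each edge $jj'$, the function $1+\chi_j\chi_{j'}$ is nonnegative and depends on at most $4b$ variables. Its multilinear extension is a nonnegative combination of at most $2^{4b}$ products of literals on distinct variables. Build these products by disjoint steps, and average over the edges to obtain $1+f$.

(c) Suppose a disjoint FRML of size $K$ has bound at least $c=-1+\varepsilon$. By Proposition 3, $f-c$ is a sum of at most $(4K+2n+1)^2$ balanced products $gh$. Each is at most $f-c\le2$, and $g,h$ depend on disjoint sets of variables, so $\max g\cdot\max h\le2$. Moreover,

$$gh=\int_0^{\max g}\!\!\int_0^{\max h}\mathbf 1[g>s]\,\mathbf 1[h>t]\,dt\,ds,$$

and each integrand is the indicator of a balanced rectangle. Proposition 4(b) gives

$$\mathbb E[\Lambda(f-c)]\ge-2\,(4K+2n+1)^2\,2^{-\delta_0n}.$$

On the other hand, Proposition 4(a) gives

$$\mathbb E[\Lambda(f-c)]=\tilde{\mathbb E}F-c+o(1)\le-\varepsilon/2+o(1).$$

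For large $n$, these two inequalities force $K>2^{\delta n}$ with $\delta=\delta_0/3$. ∎
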